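# Connectionist Nonparametric Regression: A Short Proof That Feedforward Networks Learn Arbitrary Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**—*White (1990) showed that least squares estimators based on growing single hidden layer networks are consistent for an arbitrary regression function when the data are bounded and either independent or geometrically mixing. We give a short, self-contained proof that treats both kinds of data at once. Its probabilistic part consists of Jensen's inequality and one covariance calculation. No exponential tail inequality, blocking, symmetrization, or general theory of sieves is needed. The proof covers data-driven network complexity and approximate optimization. It also removes a factor equal to the number of hidden units from both of White's growth conditions.*

**Keywords**—Feedforward networks, Nonparametric regression, Consistency, Mixing, Exponential weights.

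## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1989) established that feedforward networks can approximate any square integrable function. White (1990, Theorem 3.3) then proved that such approximations can be learned by least squares, from independent or from mixing observations. His proof draws on a general consistency theorem for sieves (White & Wooldridge, 1991), a measurable selection theorem, a metric entropy bound for networks, and two exponential inequalities: Bernstein's for independent data and Bosq's (1975) for mixing data. Our aim is to prove the whole theorem without this apparatus.

Later work offers other routes. For independent data, Lugosi and Zeger (1995) use symmetrization and Vapnik–Chervonenkis covering bounds, and allow unbounded targets (see also Györfi, Kohler, Krzyżak, & Walk, 2002, chap. 16). The shortest route we know for independent data uses the symmetrization and contraction inequalities for Rademacher averages (Bartlett & Mendelson, 2002). Neither route covers the mixing half of the theorem without further tools. For dependent data, Modha and Masry (1996) first establish a Bernstein inequality under strong mixing. Chen and Shen (1998) and Brown (2024) use independent blocks under β-mixing, which is more restrictive than strong mixing. Many of these works also obtain convergence rates, which we do not pursue.

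Here one elementary inequality, Theorem 4.1, takes the place of all these probabilistic tools. It is proved in three steps from the definition of the mixing coefficient. The independent and mixing cases differ only in the choice of one integer.

The ideas we combine have the following sources.

- Theorem 4.1 uses exponential weights (Littlestone & Warmuth, 1994), which Lugosi and Neu (2023) employ to bound generalization error. Agarwal and Duchi (2013) handle dependence by comparing a slowly changing learner with its own past.
- The closest precedents for Theorem 4.1 are Chatterjee, Mukherjee, and Sethi (2024), who assume β- or φ-mixing, and Abélès, Clerico, and Neu (2024), who assume an almost sure bound on conditional means. We observe that for a finite family of functions, strong mixing suffices. Rio (2017, chap. 2) uses a related telescoping argument for moments.
- Expanding the squared error into pairwise products is a device from linear aggregation (Juditsky & Nemirovski, 2000; Greenshtein & Ritov, 2004). That the size of the weights can matter more than their number is well known (Bartlett, 1998).
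- Lemma 3.2 and the Fourier approach to it are due to Hornik (1991). We include a proof for completeness.

Our contribution is the resulting proof of White's theorem.

## 2. HEURISTICS

This section is informal, and no proof depends on it. We observe $Z_t=(Y_t,X_t')'$, $t=1,\dots,n$, where $Y_t$ is a scalar target and $X_t$ is a vector of $r$ inputs. We wish to learn the function $\theta_o$ for which $\theta_o(X_t)=E(Y_t|X_t)$. The sample and population squared errors of a function $\theta$ are

$$Q_n(\theta)=n^{-1}\sum_{t=1}^n[Y_t-\theta(X_t)]^2,\qquad Q(\theta)=E\big([Y_1-\theta(X_1)]^2\big).$$

The estimator minimizes $Q_n$ over networks with $q$ hidden units and weights whose size is controlled by a number $\Delta$. The main task is to show that $Q_n-Q$ is uniformly small over these networks.

Once the weights are rounded, this amounts to bounding the largest of $N$ centered averages. The obstacle is that the index of the largest depends on the whole sample. We therefore follow a probability vector over the indices, with entries proportional to $\exp(\lambda\times\text{running sum})$. Three costs arise.

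1. Using this vector in place of the maximizing index costs $(\log N)/(\lambda n)$.
2. The vector moves slowly, so replacing it by its value $k$ periods earlier costs about $\lambda k$.
3. The earlier vector is nearly uncorrelated with the current observation. The remaining correlation costs $N\alpha(k)$, where $\alpha$ is the strong mixing coefficient.

For independent data we take $k=1$, and the best $\lambda$ gives a total of order $(\log N/n)^{1/2}$. Under geometric mixing we take $k$ proportional to $\log N$, which gives $(\log N)/n^{1/2}$.

Squared errors are of order $\Delta^2$, and rounding all the weights gives $\log N$ of order $q\log(q\Delta)$. This leads to exactly White's two conditions,

$$q\Delta^4\log(q\Delta)=o(n)\qquad\text{and}\qquad q\Delta^2\log(q\Delta)=o(n^{1/2}). \tag{2.1}$$

It is just as easy to do better. When the squared error is multiplied out, each term involves at most two hidden units. We thus need to count only pairs of units, so $\log N$ is of order $\log(q\Delta)$ and the leading factor $q$ in (2.1) disappears.

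## 3. CONSISTENCY OF NETWORK SIEVE ESTIMATORS

We begin with the data. Let $\mathbb I=[0,1]$, and let $\{Z_t\}$ be defined on a probability space $(\Omega,\mathbf F,P)$. For $k\ge1$, put

$$\alpha(k)=\sup|P(A_1\cap A_2)-P(A_1)P(A_2)|,$$

where the supremum is over $t\ge1$, $A_1\in\sigma(Z_1,\dots,Z_t)$, and $A_2\in\sigma(Z_{t+k},Z_{t+k+1},\dots)$.

**ASSUMPTION A.1.** *The vectors $Z_t$ are identically distributed with values in $\mathbb I^{r+1}$, and either* (i) *they are independent, or* (ii) *$\alpha(k)\le\alpha_o\rho_o^k$ for all $k\ge1$, where $\alpha_o>0$ and $0<\rho_o<1$.* □

The uniform mixing coefficient satisfies $\phi(k)\ge\alpha(k)$, so (ii) contains both of White's mixing cases. Let $\mu$ be the distribution of $X_t$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Since $Y_t$ is bounded, $\theta_o$ belongs to $L^2(\mu)$. Nothing more is assumed about it.

**ASSUMPTION A.2.** *The activation function $\psi:\mathbb R\to\mathbb R$ is not constant, and for some $B\ge1$ we have $|\psi(u)|\le B$ and $|\psi(u)-\psi(v)|\le B|u-v|$ for all $u,v$.* □

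White requires $\psi$ to be bounded and Lipschitz, and either to be a distribution function or to satisfy $0<\int|D^l\psi|<\infty$ for some derivative of order $l\ge0$. No constant function meets either requirement, so all his activation functions satisfy A.2.

**DEFINITION 3.1.** *For $q\in\mathbb N$ and $\Delta>0$, let $T(q,\Delta)$ be the set of functions on $\mathbb I^r$ of the form*

$$\theta(x)=\beta_0+\sum_{j=1}^q\beta_j\psi(\tilde x'\gamma_j),\qquad \sum_{j=0}^q|\beta_j|\le\Delta,\qquad\sum_{j=1}^q\sum_{i=0}^r|\gamma_{ji}|\le q\Delta,$$

*where $\tilde x=(1,x')'$. A* network *is a member of some $T(q,\Delta)$.* □

These are White's sieves. They increase with $q$ and $\Delta$, because units with zero weights may be added. We call a random network measurable if it is Borel measurable as a map from $\Omega$ into $L^2(\mu)$.

**LEMMA 3.2.** *Under Assumption* A.2, *the networks are dense in $L^2(\mu)$.* □

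The last assumption limits the growth of the sieve.

**ASSUMPTION A.3.** *The sequences $\{q_n\}$ and $\{\Delta_n\}$ tend to infinity, and either* (i) $\Delta_n^4\log(q_n\Delta_n)=o(n)$ *or* (ii) $\Delta_n^2\log(q_n\Delta_n)=o(n^{1/2})$. □

**THEOREM 3.3.** *Suppose that* A.1(i), A.2, *and* A.3(i) *hold, or that* A.1(ii), A.2, *and* A.3(ii) *hold. Then for every $n$, $Q_n$ has a measurable minimizer $\hat\theta_n$ over $T(q_n,\Delta_n)$. Any sequence of such minimizers satisfies*

$$E\|\hat\theta_n-\theta_o\|^2\to0.$$

*In particular, $\|\hat\theta_n-\theta_o\|\to0$ in probability.* □

The conditions (2.1) imply the corresponding parts of A.3, so this result contains White's Theorem 3.3. For a comparison, take $\Delta_n=\log n$, with $0<a<1$ for independent data and $0<a<1/2$ for mixing data. Then (2.1) admits about $n^a$ hidden units, while A.3 admits about $\exp(n^a)$.

The same argument lets the data choose the number of hidden units and lets the optimization be inexact.

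**THEOREM 3.4.** *Under the conditions of Theorem* 3.3, *let $\hat q_n$ be integer-valued random variables with $1\le\underline q_n\le\hat q_n\le q_n$, where the nonrandom integers $\underline q_n$ tend to infinity.*

(a) *$Q_n$ has a measurable minimizer over $T(\hat q_n,\Delta_n)$.*

(b) *Let $\zeta_n\ge0$ be constants with $\zeta_n\to\zeta_o$. If $\tilde\theta_n\in T(\hat q_n,\Delta_n)$ is measurable and*

$$Q_n(\tilde\theta_n)\le\min_{\theta\in T(\hat q_n,\Delta_n)}Q_n(\theta)+\zeta_n,$$

*then $P[\|\tilde\theta_n-\theta_o\|^2\le\zeta_o+\xi]\to1$ for every $\xi>0$.* □

Part (b) contains White's Theorem 3.5. His Theorem 3.4, on cross-validation, follows with $\zeta_n=0$. There $\hat q_n$ is the first index minimizing a finite list of random variables, and so is itself a random variable.

## 4. PROBABILISTIC FOUNDATIONS

Two inequalities underlie the results above. For a bounded measurable function $f$, write

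$$\nu_n(f)=n^{-1}\sum_{t=1}^n[f(Z_t)-Ef(Z_t)].$$

The first inequality holds for any process $\{Z_t\}$.

**THEOREM 4.1.** *Let $f_1,\dots,f_N$, $N\ge2$, be measurable functions with values in $[-1,1]$. For all $n,k\in\mathbb N$,*

$$E\max_{i\le N}\nu_n(f_i)\le6\Big(\frac{k\log N}{n}\Big)^{1/2}+2N\alpha(k).\qquad\square$$

The factor $N$ in the last term is crude, but geometric decay of $\alpha$ absorbs it at a lag of order $\log N$. For mixing data, bounds of the resulting order also follow from known moment or exponential inequalities. The merit of Theorem 4.1 is that it needs none of them.

Applying it to products of two hidden units gives the uniform law of large numbers that we require. Put

$$D_n(q,\Delta)=\sup_{\theta\in T(q,\Delta)}|Q_n(\theta)-Q(\theta)|.$$

This is a random variable, since by continuity the supremum may be taken over a countable dense set of weights.

**THEOREM 4.2.** *Under Assumptions* A.1 *and* A.2, *there is a constant $C$ such that for all $n,q\in\mathbb N$ and $\Delta\ge2$,*

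$$ED_n(q,\Delta)\le\frac C\Delta+\frac{C\Delta^2}{n^{1/2}}\times\begin{cases}[\log(q\Delta)]^{1/2}&\text{under A.1(i),}\\ \log(q\Delta)&\text{under A.1(ii).}\end{cases}\qquad\square$$

## 5. SUMMARY AND OPEN DIRECTIONS

White's consistency theorem and its data-driven and approximate versions follow from denseness and one elementary maximal inequality. The two growth conditions come from two choices of the lag in that inequality, and the number of hidden units enters them only through its logarithm.

We do not claim that the conditions on $\Delta_n$ are sharp. Our reduction to pairs of units relies on squared error and on a single hidden layer. Theorem 4.1 relies on neither, so it may also shorten consistency proofs for other loss functions and architectures. It would be useful to know whether an equally short argument gives sharp convergence rates under strong mixing.

## MATHEMATICAL APPENDIX

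The proofs of Theorems 4.1 and 4.2 use none of the results of section 3.

The proof of Lemma 3.2 uses three textbook facts (Hörmander, 1990, sections 2.3 and 7.1). The Fourier transform of the convolution of a tempered distribution with a compactly supported finite signed measure is the product of their transforms. A tempered distribution whose transform is supported in $\{0\}$ is a polynomial. A finite signed measure whose transform vanishes is zero.

**Proof of Lemma 3.2.** The networks form a linear space, so it is enough to show that any $h\in L^2(\mu)$ orthogonal to them is zero. Put $H(v)=\int e^{\mathrm iv'x}h(x)\,\mu(dx)$. For each $a\in\mathbb R^r$,

$$\int\psi(b+a'x)h(x)\,\mu(dx)=0\qquad\text{for all }b\in\mathbb R.$$

The left side is the convolution of $\psi$ with the image of $h\,d\mu$ under $x\mapsto-a'x$. Taking Fourier transforms in $b$ gives $H(ua)\hat\psi(u)=0$ as a distribution in $u$. Hence the smooth function $u\mapsto H(ua)$ vanishes on the support of $\hat\psi$.

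That support contains a point $u_0\ne0$, since otherwise $\psi$ would be a bounded polynomial and thus constant. Therefore $H(u_0a)=0$ for every $a$. So $H\equiv0$, and $h=0$ in $L^2(\mu)$. □

**Proof of Theorem 3.3.** *Existence.* The weights allowed in $T(q,\Delta)$ form a compact convex subset of a Euclidean space. This set is a continuous image of $[0,1]$: compose a space-filling curve for a cube containing it with the nearest point projection. We may thus write $T(q,\Delta)=\{\theta_s:0\le s\le1\}$ with $\theta_s(x)$ continuous in $(s,x)$.

Let $\hat s$ be the smallest minimizer of the continuous function $s\mapsto Q_n(\theta_s)$. For $0\le u\le1$,

$$\{\hat s\le u\}=\Big\{\inf_{s\le u}Q_n(\theta_s)=\inf_{s\le1}Q_n(\theta_s)\Big\},$$

and both infima may be taken over rational $s$. Hence $\hat s$ is measurable, and so is the minimizer $\theta_{\hat s}$.

*Consistency.* Put $D_n=D_n(q_n,\Delta_n)$. Theorem 4.2 and A.3 give $ED_n\to0$. Since $\theta_o$ is the conditional mean, $Q(\theta)-Q(\theta_o)=\|\theta-\theta_o\|^2$. It follows that for all $\theta,\theta^*\in T(q_n,\Delta_n)$,

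$$\|\theta-\theta_o\|^2\le\|\theta^*-\theta_o\|^2+[Q_n(\theta)-Q_n(\theta^*)]+2D_n. \tag{1}$$

Fix a network $\theta^*$. It lies in $T(q_n,\Delta_n)$ for all large $n$, and then the bracket in (1) is at most zero for $\theta=\hat\theta_n$. Thus

$$\limsup_nE\|\hat\theta_n-\theta_o\|^2\le\|\theta^*-\theta_o\|^2.$$

By Lemma 3.2, the right side can be made arbitrarily small. □

**Proof of Theorem 3.4.** (a) On each event $\{\hat q_n=q\}$, use the measurable minimizer over $T(q,\Delta_n)$ just constructed.

(b) Choose a network $\theta^*$ with $\|\theta^*-\theta_o\|^2\le\xi/3$. For all large $n$ we have $\zeta_n\le\zeta_o+\xi/3$ and

$$\theta^*\in T(\underline q_n,\Delta_n)\subseteq T(\hat q_n,\Delta_n)\subseteq T(q_n,\Delta_n).$$

Then (1) gives $\|\tilde\theta_n-\theta_o\|^2\le\zeta_o+2\xi/3+2D_n$. By Markov's inequality, $P[2D_n>\xi/3]\to0$. □

**Proof of Theorem 4.1.** Put $U_{ti}=[f_i(Z_t)-Ef_i(Z_t)]/2$, so that $|U_{ti}|\le1$. Let $S_{ti}=U_{1i}+\dots+U_{ti}$, with $S_{ti}=0$ for $t\le0$. For $\lambda>0$ define

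$$M_t=\sum_{i=1}^Ne^{\lambda S_{ti}},\qquad w_{ti}=e^{\lambda S_{ti}}/M_t.$$

Write $U_t$ and $w_t$ for the corresponding vectors in $\mathbb R^N$. Each $w_t$ is a probability vector.

*Step 1.* By Jensen's inequality,

$$M_{t-1}/M_t=\sum_iw_{ti}e^{-\lambda U_{ti}}\ge e^{-\lambda w_t'U_t}.$$

Taking logarithms, summing over $t$, and using $M_0=N$, we get

$$\lambda\max_iS_{ni}\le\log M_n\le\log N+\lambda\sum_{t=1}^nw_t'U_t. \tag{2}$$

*Step 2.* Over $k$ periods, the numerator and denominator of $w_{ti}$ each change by a factor between $e^{-\lambda k}$ and $e^{\lambda k}$. The vector $w_t-e^{-2\lambda k}w_{t-k}$ therefore has nonnegative entries. They sum to $1-e^{-2\lambda k}\le2\lambda k$, so

$$w_t'U_t\le e^{-2\lambda k}\,w_{t-k}'U_t+2\lambda k. \tag{3}$$

*Step 3.* The variables $V=w_{t-k,i}$ and $W=[1+f_i(Z_t)]/2$ take values in $[0,1]$, and $U_{ti}=W-EW$. Moreover, $V$ is a function of $Z_1,\dots,Z_{t-k}$, and is constant if $t\le k$. Write $V=\int_0^11_{\{V>u\}}\,du$, and likewise for $W$. Fubini's theorem gives Hoeffding's covariance formula, and the definition of $\alpha(k)$ bounds its integrand:

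$$E(w_{t-k,i}U_{ti})=\operatorname{cov}(V,W)=\int_0^1\!\!\int_0^1\operatorname{cov}\big(1_{\{V>u\}},1_{\{W>v\}}\big)\,du\,dv\le\alpha(k). \tag{4}$$

By (3) and (4), $E(w_t'U_t)\le2\lambda k+N\alpha(k)$. Since $\nu_n(f_i)=2S_{ni}/n$, inequality (2) yields

$$E\max_i\nu_n(f_i)\le\frac{2\log N}{\lambda n}+4\lambda k+2N\alpha(k).$$

The choice $\lambda=[\log N/(kn)]^{1/2}$ gives the result. □

**Proof of Theorem 4.2.** Put $m=q\Delta\ge2$. Let $\Gamma$ be the set of points of $[-m,m]^{r+1}$ whose coordinates are integer multiples of $\Delta^{-3}$. Let $G$ consist of the following functions of $z=(y,x')'\in\mathbb I^{r+1}$:

$$\pm y,\qquad\pm1,\qquad\pm\psi(\tilde x'\gamma)/B\quad(\gamma\in\Gamma).$$

List the products $gh$, with $g,h\in G$, as $f_1,\dots,f_N$. They take values in $[-1,1]$, and the list is closed under change of sign. Because $\Gamma$ has at most $(2m^4+1)^{r+1}$ points, $N\le m^c$ for a constant $c$ depending only on $r$.

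Given $\theta\in T(q,\Delta)$, round the coordinates of each $\gamma_j$ toward zero to obtain a point of $\Gamma$. Leave the $\beta_j$ unchanged, and call the resulting network $\bar\theta$. The Lipschitz condition gives $|\theta-\bar\theta|\le B(r+1)\Delta^{-2}$. Both $|y-\theta|$ and $|y-\bar\theta|$ are at most $1+B\Delta\le2B\Delta$, so

$$|(y-\theta)^2-(y-\bar\theta)^2|\le4B^2(r+1)/\Delta. \tag{5}$$

Next, $y-\bar\theta=\sum_{g\in G}a_gg$ for coefficients with $\sum_g|a_g|\le1+B\Delta\le2B\Delta$. Expanding the square gives

$$\big|\nu_n\big((y-\bar\theta)^2\big)\big|=\Big|\sum_{g,h\in G}a_ga_h\,\nu_n(gh)\Big|\le4B^2\Delta^2\max_i\nu_n(f_i). \tag{6}$$

Now $Q_n(\theta)-Q(\theta)=\nu_n((y-\theta)^2)$, and the right sides of (5) and (6) do not depend on $\theta$. Theorem 4.1 therefore gives, for every $k\in\mathbb N$,

$$ED_n(q,\Delta)\le\frac{8B^2(r+1)}{\Delta}+24B^2\Delta^2\Big(\frac{ck\log m}{n}\Big)^{1/2}+8B^2\Delta^2m^c\alpha(k).$$

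Under A.1(i), take $k=1$, for which $\alpha(k)=0$. Under A.1(ii), take $k=\lceil(c+3)\log m/\log(1/\rho_o)\rceil$. Then $\Delta^2m^c\alpha(k)\le\alpha_o\Delta^2m^{-3}\le\alpha_o/\Delta$, and $k$ is at most a constant multiple of $\log m$ because $m\ge2$. In each case the stated bound follows. □
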